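\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\begin{document}
\title[Moderate deviations for a sampled Heston process]{Sampling thresholds for moderate deviations in a geometrically ergodic Heston process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how finely an ergodic Heston process with dimensional parameter $a>2$ must be sampled for the discretized maximum likelihood estimator to keep its continuous-time moderate deviations. With $n$ observations on $[0,T]$, they persist at speed $\lambda$ if and only if $\lambda^{-1}\log(n^{a/2-1}T^{-a/4})\to+\infty$ (for $a=4$, we assume that the step is $o(1/\log T)$). Polynomially many observations therefore never suffice at speeds of order $\log T$ or more. At the threshold we find a non-convex rate function, and beyond it an exact polynomial tail, caused by a single observation close to zero. We also obtain a necessary and sufficient condition for asymptotic normality. Finally, shifting the weights by the step restores the moderate deviations at all speeds, however slowly the step vanishes.
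\end{abstract}
\maketitle

\section{Introduction}
Stochastic volatility models are written in continuous time but fitted to finitely many quotes. One would like to know which guarantees of the continuous-time theory apply to the estimators that are actually computed. We study this question for the Heston process \cite{hest}
\begin{equation}\label{hm}
\left\{\begin{aligned}
\dd X_t&=(a+bX_t)\,\dd t+2\sqrt{X_t}\,\dd B_t,\\
\dd Y_t&=(c+dX_t)\,\dd t+2\sqrt{X_t}\,\big(\rho\,\dd B_t+\sqrt{1-\rho^2}\,\dd W_t\big).
\end{aligned}\right.
\end{equation}
Here $\mathbf B=(B,W)$ is a planar Brownian motion, $|\rho|<1$ and $X_0=x_0>0$. We assume $a>2$ and $b<0$, so that the CIR process $X$ is positive and ergodic. Set
$$p=\frac a2,\qquad m=-\frac ab,\qquad m_*=\frac{-b}{a-2},\qquad
\Sigma=\begin{pmatrix}m_*&1\\1&m\end{pmatrix},\qquad R=\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}.$$

Recall from \cite{DeZ} that random vectors $Z$ obey a large deviation principle (LDP) with speed $\lambda$ and rate function $I$ when
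$$\limsup\lambda^{-1}\log\dP(Z\in F)\le-\inf_FI,\qquad \liminf\lambda^{-1}\log\dP(Z\in O)\ge-\inf_OI$$
for closed $F$ and open $O$. The LDP is weak if $F$ is restricted to compact sets, and $I$ is good if it has compact level sets. Let $\wh\theta_T$ be the maximum likelihood estimator (MLE) of $\theta=(a,b,c,d)$ based on the whole path over $[0,T]$. Du Roy de Chaumaray \cite{MDP} proved the following moderate deviation principle (MDP). Whenever
\begin{equation}\label{speed}
\lambda\to+\infty\qquad\text{and}\qquad\lambda/T\to0,
\end{equation}
the vector $\sqrt{T/\lambda}\,(\wh\theta_T-\theta)$ obeys an LDP with speed $\lambda$ and good rate function\footnote{This is the function given by the proof in \cite{MDP}. In the expanded formula of Theorem 2.2 of the arXiv version, the cross term lacks a factor $1/4$.}
$$I_\theta(\mu)=\tfrac18\,\mu^\intercal(R^{-1}\otimes\Sigma)\mu.$$
For the CIR process, see also \cite{GJ} on moderate deviations and \cite{LDP} on large deviations.

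Suppose now that \eqref{hm} is observed only at the times $t_i=i\Delta$, $0\le i\le n$, where $\Delta=\Delta_n\to0$ and $T=n\Delta\to+\infty$. For $h\ge0$, consider the function of $(\alpha,\beta,\gamma,\delta)$
$$\sum_{i<n}\frac{\big(X_{t_{i+1}}-X_{t_i}-\Delta(\alpha+\beta X_{t_i})\big)^2+\big(Y_{t_{i+1}}-Y_{t_i}-\Delta(\gamma+\delta X_{t_i})\big)^2}{X_{t_i}+h}.$$
Its minimizer for $h=0$ is the \emph{discretized MLE} $\check\theta_n=(\check a_n,\check b_n,\check c_n,\check d_n)$. It maximizes the Euler likelihood, and it is what $\wh\theta_T$ becomes when integrals are replaced by left-point sums. We call the minimizer for $h=\Delta$ the \emph{shifted estimator} $\wt\theta_n$.

The closest work on $\check\theta_n$ is that of Azencott and Gadhyan \cite{AG}, who describe, for a fixed step, a dichotomy between normal and heavy-tailed behaviour. For a vanishing step, sufficient conditions for the asymptotic normality of discretized MLEs of $(a,b)$ appear in \cite{BK} and \cite{CDMR}. The latter requires $a>4$ and $T\Delta\to0$. A Gaussian quasi-likelihood estimator is treated in \cite{CHM} for $a>10$, and Ning \cite{Ning} recently proved local asymptotic normality for all $a>2$. Shifted weights are not new: see \cite{WW} and \cite{WLS} for a fixed shift, while the conditional variance used in \cite{CHM} contains a shift of order $\Delta$. Moderate deviations under discrete observation have been studied for the Ornstein-Uhlenbeck process \cite{JLZ}, but we know of no such result for \eqref{hm}.

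We ask how many observations are needed for the MDP of \cite{MDP} to survive. The obstacle is that $\int_0^TX_t^{-1}\dd t$ has exponential moments, whereas its Riemann sums have no moment of order $p$. Section 2 states the answer. Section 3 deals with the shifted estimator, and Sections 4 and 5 with the discretized MLE. Technical estimates are proved in three appendices.

\section{Main results}
Let $\phi_t=(e^{bt}-1)/b$. Both estimators are naturally centered at
$$\theta_\Delta=(a_\Delta,b_\Delta,c_\Delta,d_\Delta)=\Big(\frac{a\phi_\Delta}\Delta,\ \frac{b\phi_\Delta}\Delta,\ c+ad\,\frac{\phi_\Delta-\Delta}{b\Delta},\ \frac{d\phi_\Delta}\Delta\Big).$$
As $\theta_\Delta=\theta+O(\Delta)$, one may center at $\theta$ whenever $\Delta$ is negligible with respect to the deviation considered. The speed $\lambda=\lambda_n$ satisfies \eqref{speed}, and
$$L_n=\Big(\frac a2-1\Big)\log n-\frac a4\log T.$$
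\emph{In the single case $a=4$, Theorems \ref{T1} to \ref{T3} assume in addition that $\Delta\log T\to0$.}

\begin{thm}\label{T1}
\textup{(i)} The sequence $\sqrt{T/\lambda}\,(\check\theta_n-\theta_\Delta)$ obeys the LDP with speed $\lambda$ and rate function $I_\theta$ if and only if $L_n/\lambda\to+\infty$.

\textup{(ii)} The sequence $\sqrt T(\check\theta_n-\theta_\Delta)$ converges in law to $\mathcal N(0,4R\otimes\Sigma^{-1})$ if and only if $L_n\to+\infty$.

Each condition is already necessary for the first coordinate alone.
\end{thm}

\begin{rem}
The condition in \textup{(ii)} always holds for $a\ge4$. For $2<a<4$, it reads $T^{4-a}\Delta^{2a-4}\to0$. In particular, $T\Delta^2\to0$ suffices for the central limit theorem centered at $\theta$ as soon as $a\ge3$.
\end{rem}

For $\mu=(\alpha,\beta,\gamma,\delta)$, write $\mu'=(\alpha,\gamma)$, $\mu''=(\beta,\delta)$ and $\Pi\mu=\mu'+m\mu''$. Let $|x|_R^2=x^\intercal R^{-1}x$ and $s=m_*-1/m=-2b/(a(a-2))$. Define
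$$I_\theta^\kappa(\mu)=\min\Big\{\frac s8|\mu'|_R^2,\ \kappa\Big\}+\frac1{8m}|\Pi\mu|_R^2.$$
Completing the square shows that $I_\theta^\infty=I_\theta$. For finite $\kappa$, this rate function is not good, and for $0<\kappa<\infty$ it is not convex.

\begin{thm}\label{T2}
Assume either that $L_n/\lambda\to\kappa\in(0,\infty)$, or that $\log n=o(\lambda)$ and $\kappa=0$. Then $\sqrt{T/\lambda}\,(\check\theta_n-\theta_\Delta)$ obeys a weak LDP with speed $\lambda$ and rate function $I_\theta^\kappa$.
\end{thm}

Let $\mathcal Z$ be a squared Bessel process of dimension $a$ started at $0$, let $G$ be an independent standard normal variable, and set
$$\zeta=\Big(\mathcal Z_1-a,\ \ \rho(\mathcal Z_1-a)+2G\Big((1-\rho^2)\int_0^1\mathcal Z_t\,\dd t\Big)^{1/2}\Big),\qquad K=\frac{(p(p-1))^p}{\Gamma(p+1)}.$$

\begin{thm}\label{T3}
Assume that $\log n=o(T)$. Let $r=r_n>0$ be bounded, with $Tr^2\to\infty$ and $n^{1-p}r^{-p}\to0$. For $u\in\dR^4\setminus\{0\}$, put $\bar u=u'-u''/m$ and $\sigma_u^2=4u^\intercal(R\otimes\Sigma^{-1})u$. Then
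\begin{multline*}
\dP\big(\langle u,\check\theta_n-\theta_\Delta\rangle>r\big)=\exp\Big(-\frac{Tr^2}{2\sigma_u^2}(1+o(1))\Big)\\
+\Big(K\,\dE\big[(\langle\bar u,\zeta\rangle-r)_+^p\big]+o(1)\Big)\frac{n^{1-p}}{r^p}.
\end{multline*}
\end{thm}

\begin{rem}
For fixed $r>0$, this gives
$$\dP(\check a_n-a>r)\sim Kr^{-a/2}\,\dE\big[(\chi_a^2-a-r)_+^{a/2}\big]\;n^{1-a/2}.$$
The right-hand side involves neither $T$ nor $b$, while for $\wh\theta_T$ the same probability is exponentially small in $T$. The two-term form of Theorem \ref{T3}, and the idea of isolating one large summand, come from Nagaev's work on independent heavy-tailed variables \cite{Nag}.
\end{rem}

The map $\theta\mapsto\theta_\Delta$ has the inverse
$$\Psi_\Delta(\alpha,\beta,\gamma,\delta)=\Big(g\alpha,\ g\beta,\ \gamma+\frac{g-1}\beta\alpha\delta,\ g\delta\Big),\qquad g=\frac{\log(1+\Delta\beta)}{\Delta\beta},$$
which we extend by continuity at $\beta=0$ and by zero where $\Delta\beta\le-1$. The last result needs no relation between $\Delta$, $T$ and $\lambda$ other than \eqref{speed}.

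\begin{thm}\label{T4}
Let $\theta_n^*=\Psi_\Delta(\wt\theta_n)$. Then $\sqrt{T/\lambda}\,(\theta_n^*-\theta)$ is exponentially equivalent to $\sqrt{T/\lambda}\,(\wh\theta_T-\theta)$ at speed $\lambda$. Hence it obeys the LDP with good rate function $I_\theta$.
\end{thm}

\section{MDP for the shifted estimator}
Throughout, $C$ is a large constant independent of $n$ that may change from line to line, and inequalities are meant for large $n$. We write $\dE_i,\dP_i$ for conditioning on $\cF_{t_i}$, and $\dE^x,\dP^x$ when $X_0=x$. A sequence of events is \emph{$\ell$-negligible} if $\ell^{-1}\log\dP\to-\infty$. It is \emph{exponentially rare} if $\limsup T^{-1}\log\dP<0$, in which case it is $\ell$-negligible for every $1\le\ell=o(T)$.

Put $z_i=X_{t_i}/\Delta$ and
$$\zeta_i=\Delta^{-1}\big(X_{t_{i+1}}-X_{t_i},\,Y_{t_{i+1}}-Y_{t_i}\big)-\theta_\Delta'-X_{t_i}\theta_\Delta''.$$
Variation of constants in \eqref{hm} gives
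\begin{equation}\label{zeta}
\zeta_i=\frac2\Delta\int_{t_i}^{t_{i+1}}\!\sqrt{X_t}\,\Lambda(t_{i+1}-t)\,\dd\mathbf B_t,\qquad
\Lambda(t)=\begin{pmatrix}e^{bt}&0\\ \rho+d\phi_t&\sqrt{1-\rho^2}\end{pmatrix}.
\end{equation}
We compare four continuous statistics with their discrete counterparts:
\begin{align*}
S_T&=\frac1T\int_0^TX_t\,\dd t,&\bar S&=\frac1n\sum_{i<n}X_{t_i},\\
\Sigma_T&=\frac1T\int_0^TX_t^{-1}\dd t,&\bar\Sigma&=\frac1n\sum_{i<n}\frac1{X_{t_i}+\Delta},\\
P_T&=\frac2T\int_0^TX_t^{-1/2}\Lambda(0)\,\dd\mathbf B_t,&\bar P&=\frac1n\sum_{i<n}\frac{\zeta_i}{X_{t_i}+\Delta},\\
Q_T&=\frac2T\int_0^TX_t^{1/2}\Lambda(0)\,\dd\mathbf B_t,&\bar Q&=\frac1n\sum_{i<n}\zeta_i.
\end{align*}
The linearized error $\Xi_T\in\dR^4$ of the continuous MLE is defined by
\begin{equation}\label{Xi}
m_*\Xi_T'+\Xi_T''=P_T,\qquad\Xi_T'+m\,\Xi_T''=Q_T.
\end{equation}
Two known facts will be used.
\begin{itemize}
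\item[(F1)] For each $\eta>0$, the event $\{|S_T-m|+|\Sigma_T-m_*|>\eta\}$ is exponentially rare. Indeed, $(S_T,\Sigma_T)$ obeys an LDP with speed $T$ and a good rate function vanishing only at $(m,m_*)$ \cite[Lemma 3.1]{LDP}.
\item[(F2)] Under \eqref{speed}, $\sqrt{T/\lambda}\,\Xi_T$ obeys the LDP with speed $\lambda$ and rate function $I_\theta$, and is exponentially equivalent to $\sqrt{T/\lambda}\,(\wh\theta_T-\theta)$ \cite[Section 4]{MDP}. In particular, it is exponentially tight.
\end{itemize}
By (F1) and the martingale central limit theorem, $\sqrt T\,\Xi_T$ converges in law to $\mathcal N(0,4R\otimes\Sigma^{-1})$. We also recall that a continuous local martingale $N$ started at zero satisfies
\begin{equation}\label{bern}
\dP(|N_T|>x,\ \langle N\rangle_T\le v)\le2e^{-x^2/(2v)}.
\end{equation}

\begin{lem}\label{reg}
Let $1\le\ell=o(T)$ and $r>0$ satisfy $\ell=O(Tr^2)$. For each $\varepsilon>0$, outside an $\ell$-negligible event,
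$$|\bar S-m|+|\bar\Sigma-m_*|\le\varepsilon\qquad\text{and}\qquad|\bar P-P_T|+|\bar Q-Q_T|\le\varepsilon r.$$
\end{lem}

\begin{proof}
Let
\begin{equation}\label{D}
D=\sum_{i<n}\int_{t_i}^{t_{i+1}}X_t\Big(\frac1{X_t}-\frac1{X_{t_i}+\Delta}\Big)^2\dd t.
\end{equation}
Appendix B shows that $\{D>\eta T\}$ is exponentially rare for each $\eta>0$. By Cauchy-Schwarz, $|\bar\Sigma-\Sigma_T|^2\le\Sigma_TD/T$. Moreover,
$$S_T=\frac{\phi_\Delta}\Delta\bar S+a\frac{\phi_\Delta-\Delta}{b\Delta}+\frac2T\sum_{i<n}\int_{t_i}^{t_{i+1}}\phi_{t_{i+1}-t}\sqrt{X_t}\,\dd B_t,$$
and the last sum has bracket at most $\Delta^2TS_T$. The first assertion follows from (F1) and \eqref{bern}.

By \eqref{zeta}, each coordinate of $T(\bar P-P_T)$ and of $T(\bar Q-Q_T)$ is a stochastic integral with bracket at most $CD+C\Delta^2T(S_T+\Sigma_T)$. For every $\eta>0$, this is at most $\eta T$ outside an exponentially rare event. On the remaining event, \eqref{bern} gives the bound $C\exp(-\varepsilon^2Tr^2/(C\eta))$. Since $\eta$ is arbitrary, the second assertion follows.
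\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
The normal equations for $\wt\Theta=\wt\theta_n-\theta_\Delta$ are equivalent to
$$\bar\Sigma\,\wt\Theta'+(1-\Delta\bar\Sigma)\wt\Theta''=\bar P,\qquad\wt\Theta'+\bar S\,\wt\Theta''=\bar Q.$$
Apply Lemma \ref{reg} with $\ell=\lambda$, $r=\sqrt{\lambda/T}$ and $\varepsilon$ small, and compare with \eqref{Xi}. As $\Sigma$ is invertible, $|\wt\Theta-\Xi_T|\le C\varepsilon(r+|\Xi_T|)$ outside a $\lambda$-negligible event. By exponential tightness, $\wt\Theta/r$ and $\Xi_T/r$ are exponentially equivalent. Finally, $\theta_n^*-\theta=\Psi_\Delta(\theta_\Delta+\wt\Theta)-\Psi_\Delta(\theta_\Delta)$, and the differential of $\Psi_\Delta$ tends to the identity uniformly on compact sets. We conclude with (F2).
\end{proof}

\section{MDP for the discretized MLE}
Let $\Theta=\check\theta_n-\theta_\Delta$ and
$$\psi(z)=\frac1z-\frac1{1+z},\qquad H=\sum_{i<n}\psi(z_i)\zeta_i,\qquad U=\sum_{i<n}\psi(z_i).$$
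The normal equations for $h=0$ give
\begin{equation}\label{exact}
\Theta'=\frac{\bar P-\bar Q/\bar S+H/T}{\bar\Sigma-1/\bar S+U/T},\qquad\Theta'+\bar S\,\Theta''=\bar Q.
\end{equation}
Given a level $\tau\in(0,1]$, call an index $i<n$ \emph{low} if $z_i\le\tau$. Let $J$ be the first low index, with $J=\infty$ if there is none. Let $H_\tau,U_\tau$ be the parts of $H,U$ coming from low indices. The index $0$ is not low, and \eqref{A3} gives
\begin{equation}\label{PJ}
\dP(J<\infty)\le Cn(\tau\Delta)^p.
\end{equation}
We first show that only low indices separate $\Theta$ from $\Xi_T$. We then show that their cost adds to that of $\Xi_T$, and that they are isolated.

\begin{lem}\label{rep}
Assume that $r$ is bounded, $1\le\ell=o(T)$, $\ell=O(Tr^2)$, and
\begin{equation}\label{tau}
\tau\to0,\qquad\tau Tr/\ell\to\infty,\qquad n(\tau\Delta)^p\to0.
\end{equation}
For each small $\varepsilon>0$, outside an $\ell$-negligible event,
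$$\Theta'=\frac{s\,\Xi_T'+H_\tau/T+e_1}{s+U_\tau/T+e_2},\qquad\Theta'+(m+e_3)\Theta''=\Pi\Xi_T+e_4,$$
where $|e_1|,|e_4|\le\varepsilon(r+|\Xi_T|)$ and $|e_2|,|e_3|\le\varepsilon$. If moreover $J=\infty$, then $|\Theta-\Xi_T|\le C\varepsilon(r+|\Xi_T|)$.
\end{lem}

\begin{proof}
Put $y=Tr$. We have $P_T-Q_T/m=s\,\Xi_T'$ and $Q_T=\Pi\Xi_T$. By \eqref{exact} and Lemma \ref{reg}, it suffices to prove that $\{U-U_\tau>\varepsilon T\}$ and $\{|H-H_\tau|>\varepsilon y\}$ are $\ell$-negligible. Fix $A>0$. We apply Lemma \ref{khas} twice, and use its notation $\bar g$ and $p'$.

First take $g(z)=\tau\psi(z\vee\tau)$. Since $\psi(z)\le z^{-p'}$, we have $\bar g\le C\tau\Delta^{p'}$. So, with probability at least $1-2e^{-A\ell}$,
$$U-U_\tau\le C(T\Delta^{p'-1}+A\ell/\tau)=o(T).$$

Next take $g(z)=\min(1,\tau^2/z^2)$. According as $p<2$, $p=2$ or $p>2$, the mean $\bar g$ is at most $C(\tau\Delta)^p$, $C(\tau\Delta)^2|\log(\tau\Delta)|$ or $C(\tau\Delta)^2$. In all cases $\tau^{-2}n\bar g\le C\tau^{-2}+o(T)$. For $p=2$, this uses $1/\tau=o(T)$ and $\Delta\log T\to0$. Hence, with probability at least $1-2e^{-A\ell}$,
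$$V:=\sum_{i<n}z_i^{-2}\mathbf 1_{z_i>\tau}\le v:=C\tau^{-2}(1+A\ell)+o(T),$$
and the assumptions give $v=o(y^2/\ell)$.

Let $\xi=A\ell/(\varepsilon y)$. For $z>\tau$ we have $\xi\psi(z)\le\xi/\tau\to0$ and $\psi(z)^2(1+z)\le z^{-2}$. If $N$ is a coordinate of $\pm(H-H_\tau)$, Lemma \ref{incr} and successive conditioning yield $\dE\exp(\xi N-C\xi^2V)\le1$. Therefore
$$\dP(N>\varepsilon y,\ V\le v)\le\exp(-\xi\varepsilon y+C\xi^2v)=\exp(-A\ell+o(\ell)).$$
As $A$ and $\varepsilon$ are arbitrary, the lemma is proved.
\end{proof}

\begin{lem}\label{dec}
Let $r=\sqrt{\lambda/T}$, and assume $\lambda^{-1}\log(n(\tau\Delta)^p)\to-k$ with $0<k<\infty$. For $F$ closed and $O$ open,
\begin{align*}
\limsup\lambda^{-1}\log\dP(\Xi_T/r\in F,\ J<\infty)&\le-k-\inf_FI_\theta,\\
\liminf\lambda^{-1}\log\dP(\Xi_T/r\in O,\ J=\infty)&\ge-\inf_OI_\theta.
\end{align*}
\end{lem}

\begin{proof}
We use a change of parameters depending on $T$, as in \cite{MDP}. Fix $\mu=(\alpha,\beta,\gamma,\delta)$, and let $\dP_*$ be the law of \eqref{hm} on $[0,T]$ with parameter $\theta+r\mu$. Both dimensional parameters exceed $2$, so Girsanov's formula applies \cite[Section 3]{BP}:
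$$\log\frac{\dd\dP_*}{\dd\dP}=\frac\lambda4\,\mu^\intercal(R^{-1}\otimes\Sigma)\frac{\Xi_T}r-\frac\lambda8\,\mu^\intercal\Big(R^{-1}\otimes\begin{pmatrix}\Sigma_T&1\\1&S_T\end{pmatrix}\Big)\mu.$$
With (F1), this gives, up to the probability of an exponentially rare event,
$$\dP(|\Xi_T/r-\mu|\le\eta,\ J<\infty)\le e^{-\lambda(I_\theta(\mu)-C\eta)}\,\dP_*(J<\infty).$$
The constant in \eqref{A3} is locally bounded in the parameters, so $\dP_*(J<\infty)\le Cn(\tau\Delta)^{p+r\alpha/2}$. From $n(\tau\Delta)^p\le T(\tau\Delta)^{p-1}$ we get $|\log(\tau\Delta)|=O(\lambda+\log T)$, and thus $r|\log(\tau\Delta)|=o(\lambda)$. Hence $\dP_*(J<\infty)\le e^{-k\lambda+o(\lambda)}$.

A finite covering gives the first bound for compact sets, and exponential tightness extends it to closed sets. By this bound and (F2), the event $\{J<\infty\}$ accounts for a vanishing fraction of the probability that $\Xi_T/r$ lies in a given ball. The second bound follows.
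\end{proof}

\begin{lem}\label{iso}
Assume that $\vartheta:=\tau^p(1+n\Delta^p)\to0$. Uniformly in $x>0$, $z>0$ and $j<n$ with $t_j\ge2$,
$$\dP^x\big(z_j\le z\text{ and some }i\notin\{0,j\}\text{ is low}\big)=o\big((z\Delta)^p\big).$$
\end{lem}

\begin{proof}
At least one of $t_{i\wedge j}$ and $|t_i-t_j|$ is no less than $1$. So \eqref{A2} and the Markov property give
$$\dP^x(z_j\le z,\ z_i\le\tau)\le C(z\Delta)^p\tau^p\big(i^{-p}+|i-j|^{-p}+\Delta^p\big).$$
Since $p>1$, the sum over $i$ is at most $C(z\Delta)^p\vartheta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}, sufficiency]
For (i), take
\begin{equation}\label{choice}
\ell=\lambda,\qquad r=\sqrt{\lambda/T},\qquad\tau=\omega r,
\end{equation}
where $\omega\to\infty$ so slowly that $\omega\le\lambda$ and $\tau\to0$. Then $n(\tau\Delta)^p=\omega^p\lambda^{p/2}e^{-L_n}$. Thus \eqref{tau} holds, and $\{J<\infty\}$ is $\lambda$-negligible by \eqref{PJ}. By Lemma \ref{rep} and (F2), $\Theta/r$ is exponentially equivalent to $\Xi_T/r$.

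For (ii), take $\ell=1$, $r=T^{-1/2}$ and $\tau=\omega r$, with $\omega\to\infty$, $\tau\to0$ and $\omega^pe^{-L_n}\to0$. The same argument shows that $\sqrt T(\Theta-\Xi_T)\to0$ in probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Let $r=\sqrt{\lambda/T}$. When $\kappa>0$, we use \eqref{choice}, so that Lemmas \ref{rep} to \ref{iso} apply with $k=\kappa$. Fix $\mu$, and define $\nu$ by $\nu'=0$ and $\Pi\nu=\Pi\mu$. Then $\nu$ minimizes $I_\theta$ among the points with the same image under $\Pi$, and
$$I_\theta^\kappa(\mu)=\min\{I_\theta(\mu),\ \kappa+I_\theta(\nu)\}.$$
By \cite[Theorem 4.1.11]{DeZ}, it suffices to estimate $\dP(|\Theta/r-\mu|<\eta)$ as $n\to\infty$ and then $\eta\to0$. We discard $\lambda$-negligible events without further mention.

\emph{Upper bound.} If $|\Theta/r-\mu|<\eta$, the second equation in \eqref{exact} and Lemma \ref{reg} give $|\Pi(\Xi_T/r-\mu)|\le C\eta$. For $\kappa=0$, we conclude with (F2). For $\kappa>0$, Lemma \ref{dec} shows that the case $J<\infty$ contributes the rate $\kappa+I_\theta(\nu)$. In the case $J=\infty$, Lemma \ref{rep} gives $|\Xi_T/r-\mu|\le2\eta$, which contributes the rate $I_\theta(\mu)$.

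\emph{Preparation of the lower bound.} For $\kappa>0$, Lemmas \ref{rep} and \ref{dec} give the lower bound $-I_\theta(\mu)$. In both cases, it remains to obtain $-\kappa-I_\theta(\nu)$. Let $n_1=\lfloor n(1-2\lambda^{-1/2})\rfloor$, $T_1=n_1\Delta$ and
$$\cA=\{|\Xi_{T_1}/r-\nu|<\eta,\ \ J>n_1,\ \ X_{T_1}\le T\}\in\cF_{T_1}.$$
By (F1) at times $T$ and $T_1$, for each $\varepsilon>0$ the brackets of $T\Xi_T-T_1\Xi_{T_1}$ are at most $\varepsilon T$ outside an exponentially rare event. By \eqref{bern} and (F2), $\Xi_{T_1}/r$ and $\Xi_T/r$ are therefore exponentially equivalent. Also, $\{X_{T_1}>T\}$ is exponentially rare, because $\sup_t\dE e^{|b|X_t/4}<\infty$ by \eqref{A1}. Hence, for any $\tau$ as in Lemma \ref{dec},
\begin{equation}\label{PA}
\liminf\lambda^{-1}\log\dP(\cA)\ge-I_\theta(\nu),
\end{equation}
and we may assume $|\Xi_T/r-\nu|<2\eta$ on $\cA$.

\emph{Lower bound for $\kappa>0$.} Put $y=Tr$, and fix $w>0$ with $ws|\mu'|\le1$. For $n(1-\lambda^{-1/2})\le j<n$, let $\mathcal B_j$ be the event that $j$ is the only low index after $n_1$ and that
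$$w<yz_j\le w(1+\eta),\qquad|\zeta_j-ws\mu'|<w\eta.$$
Here $t_j-T_1\ge\sqrt T$ and $\tau y\to\infty$. By \eqref{A4}, Lemma \ref{law}(ii) and Lemma \ref{iso}, we have $\dP(\mathcal B_j\mid\cF_{T_1})\ge(\Delta/y)^p/C_\eta$ on $\cA$. The $\mathcal B_j$ are disjoint, so their union has conditional probability at least
$$C_\eta^{-1}n\lambda^{-1/2}(\Delta/y)^p=e^{-\kappa\lambda+o(\lambda)}.$$
On $\cA\cap\mathcal B_j$, we have $H_\tau/y=s\mu'+O(\eta)$ and $U_\tau/T\le r/w\to0$. Lemma \ref{rep} then gives $\Theta/r=\mu+O(\eta)$. We conclude with \eqref{PA}.

\emph{Lower bound for $\kappa=0$.} Fix $w>0$ and take $\tau=e^{-w\lambda}$. As $\log n=o(\lambda)$, Lemmas \ref{dec} and \ref{iso} apply, with $k=pw$. Let $\mathcal B$ be the event that $n-1$ is the only low index after $n_1$, that $z_{n-1}\le\tau^2$, and that $|\zeta_{n-1}-r\mu'|<\eta r$. The first two requirements are $\cF_{t_{n-1}}$-measurable, and we estimate their probability by \eqref{A4} and Lemma \ref{iso}. Lemma \ref{law}(ii) handles the third. We obtain, on $\cA$,
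$$\dP(\mathcal B\mid\cF_{T_1})\ge C^{-1}(\tau^2\Delta)^p(\eta r)^2=e^{-2pw\lambda+o(\lambda)}.$$
By Lemma \ref{incr}, $|\zeta_i|\le T(1+z_i)$ for all $i<n$ outside an exponentially rare event. On $\cA\cap\mathcal B$, equation \eqref{exact} and Lemma \ref{reg} thus give
$$\Theta'=\frac{\psi(z_{n-1})\zeta_{n-1}+O(nT/\tau)}{\psi(z_{n-1})+O(n/\tau)}=\zeta_{n-1}+O(nT\tau)=\zeta_{n-1}+o(r).$$
With the second equation in \eqref{exact}, we get $\Theta/r=\mu+O(\eta)$. It remains to use \eqref{PA} and to let $w\to0$.
\end{proof}

\section{Exact tails for the discretized MLE}
Under the assumptions of Theorem \ref{T3}, set
$$y=Tr,\qquad\lambda=Tr^2,\qquad q=n^{1-p}r^{-p}=n(\Delta/y)^p,\qquad\ell=\log(1/q).$$
Then $\ell=L_n+\frac p2\log\lambda$, $\ell\to\infty$ and $\ell=o(T)$. In the next two lemmas we assume $\ell=O(\lambda)$, so that $\ell/y\to0$. We take $\tau=\omega\ell/y$, where $\omega\to\infty$ so slowly that $\omega\le\ell$ and $\tau\to0$. Since $n(\tau\Delta)^p=q(\omega\ell)^p$, condition \eqref{tau} holds and $\vartheta\to0$. By Lemma \ref{incr},
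\begin{equation}\label{subexp}
\dP_i(1+|\zeta_i|>x)\le Ce^{-x/C}\qquad\text{on }\{z_i\le1\}.
\end{equation}

\begin{lem}\label{others}
For each $\varepsilon>0$,
$$\dP\Big(\sum_{i>J,\ i\text{ low}}\frac{1+|\zeta_i|}{z_i}>\varepsilon y\Big)=o(q).$$
\end{lem}

\begin{proof}
Let $J_1<J_2<\cdots$ be the low indices. By \eqref{PJ}, \eqref{A2} and the strong Markov property, $\dP(J_l<\infty)\le Cn(\tau\Delta)^p(C\vartheta)^{l-1}$. If the sum exceeds $\varepsilon y$, then for some $l\ge1$ the term of index $J_{l+1}$ exceeds $\varepsilon y/(2l^2)$. By \eqref{subexp} and \eqref{A2}, the probability of this, given the past at $J_l$, is at most
$$C\sup_x\sum_{k=1}^n\dE^x\exp\Big(-\frac{\varepsilon yz_k}{Cl^2}\Big)\le C\Big(\frac{l^2}{\varepsilon y}\Big)^p(1+n\Delta^p).$$
Multiplying the two bounds and summing over $l$ gives $C\varepsilon^{-p}q\vartheta=o(q)$.
\end{proof}

\begin{lem}\label{first}
Let $f:\dR^2\to\dR$ be continuous with at most linear growth, and let $C_\pi=(|b|/2)^p/\Gamma(p+1)$. Then
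$$\dP\big(J<\infty,\ yz_J<f(\zeta_J)\big)=\big(C_\pi\dE[f(\zeta)_+^p]+o(1)\big)q.$$
\end{lem}

\begin{proof}
By \eqref{subexp} and \eqref{A3}, the part of the event on which $yz_J\ge A$ has probability at most $Ce^{-A/C}\sum_j\dE e^{-yz_j/C}\le Ce^{-A/C}q$. We may therefore assume $f\le A$, so that $yz_j<f(\zeta_j)$ forces $j$ to be low.

By \eqref{A3}, the indices with $t_j<\sqrt T$ contribute $o(q)$. By Lemma \ref{iso}, the probability then equals
$$\sum_{j<n,\ t_j\ge\sqrt T}\dP\big(yz_j<f(\zeta_j)\big)+o(q).$$
Take any sequence of such indices $j$. By \eqref{A4} and Lemma \ref{law}(i), the measures $(n/q)\,\dP((yz_j,\zeta_j)\in\cdot\,)$, restricted to $[0,A]\times\dR^2$, converge weakly to the product of $C_\pi pv^{p-1}\dd v$ and the law of $\zeta$. This product does not charge the graph of $f$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Passing to subsequences, we may assume that $r\to r_0$ and $\ell/\lambda\to\kappa\in[0,\infty]$. If $\kappa>0$, then \eqref{speed} holds and $L_n/\lambda\to\kappa$. The infimum of $I_\theta$ over $\{\langle u,\mu\rangle>1\}$ is $1/(2\sigma_u^2)$. If $\kappa=\infty$, the result follows from the sufficiency in Theorem \ref{T1}(i), since $q$ is then negligible with respect to the first term.

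Let $\kappa<\infty$. We claim that, for each $\varepsilon>0$,
\begin{align}
\dP(\langle u,\Theta\rangle>r,\ J=\infty)&=e^{-\lambda(1+o(1))/(2\sigma_u^2)}+o(q),\label{c1}\\
\dP(|\Xi_T|\ge\varepsilon r,\ J<\infty)&=o(q).\label{c2}
\end{align}
Note that $\ell$-negligible events have probability $o(q)$. If $\kappa>0$, both claims follow from (F2) and Lemmas \ref{rep} and \ref{dec}, with $k=\kappa$. If $\kappa=0$, then $r/\sqrt{\ell/T}\to\infty$, so $\{|\Xi_T|\ge\varepsilon r\}$ is $\ell$-negligible by (F2) at speed $\ell$. This gives \eqref{c2} and, with Lemma \ref{rep}, shows that both sides of \eqref{c1} are $o(q)$.

Now work on $\{J<\infty\}$ and put $v=yz_J$. By \eqref{c2} and Lemmas \ref{rep} and \ref{others}, outside an event of probability $o(q)$,
$$\frac{\Theta'}r=\frac{\zeta_J+O(\varepsilon v)}{r+sv+O(\varepsilon v)},\qquad\Theta''=-\frac{\Theta'}m+O\big(\varepsilon(r+|\Theta'|)\big),$$
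with deterministic implied constants. Consequently,
$$\frac{\langle u,\Theta\rangle}r=\frac{\langle\bar u,\zeta_J\rangle+O(\varepsilon|\zeta_J|)}{r+sv}+O(\varepsilon).$$
So the event $\{\langle u,\Theta\rangle>r\}$ lies between $\{v<f_-(\zeta_J)\}$ and $\{v<f_+(\zeta_J)\}$, where
$$f_\pm(x)=\frac1s\Big(\frac{\langle\bar u,x\rangle\pm C\varepsilon|x|}{1\mp C\varepsilon}-r_0\pm\varepsilon\Big).$$
Apply Lemma \ref{first} and let $\varepsilon\to0$. As $C_\pi s^{-p}=K$, we find
$$\dP(\langle u,\Theta\rangle>r,\ J<\infty)=\big(K\,\dE[(\langle\bar u,\zeta\rangle-r_0)_+^p]+o(1)\big)q.$$
Adding \eqref{c1} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}, necessity]
Write $q(r)=n^{1-p}r^{-p}$. Suppose that $\log n=o(T)$, $r\le1$, $Tr^2\to\infty$ and $0<\varepsilon_n\to0$. Then
\begin{equation}\label{low}
\dP(\check a_n-a_\Delta>r)\ge C^{-1}\min\{q(r),\varepsilon_n\}.
\end{equation}
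To see this, define $r_1\le1$ by $q(r_1)=\max(\varepsilon_n,n^{1-p})$. Apply Theorem \ref{T3} at the level $\max(r,r_1)$, and use $\dE[(\chi_a^2-a-1)_+^p]>0$.

(i) Assume that $L_n\le A\lambda$ along a subsequence, for some $A\ge1$. Along it, $\log n=o(T)$. For any fixed $M>0$, \eqref{low} with $\varepsilon_n=e^{-\lambda}$ gives
$$\dP\big(\sqrt{T/\lambda}\,(\check a_n-a_\Delta)>M\big)\ge e^{-A\lambda+o(\lambda)}.$$
As $M$ is arbitrary, no LDP with a good rate function can hold.

(ii) Assume that $L_n\le A$ along a subsequence. If $\sqrt T(\check a_n-a_\Delta)$ had a Gaussian limit, there would exist $x_n\to\infty$ with $x_n\le\sqrt T$ and $\dP(\sqrt T(\check a_n-a_\Delta)>x_n)\le e^{-x_n}$. By \eqref{low}, this probability is at least $C^{-1}\min(e^{-A}x_n^{-p},x_n^{-1})$, a contradiction.
\end{proof}

\section*{Appendix A: Estimates on the sampled process}
\renewcommand{\thesection}{\Alph{section}}
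\setcounter{section}{1}\setcounter{equation}{0}\setcounter{lem}{0}
Under $\dP^x$, the variable $X_t$ has the law of $\phi_t\chi^2_{a+2N}$, where $N$ is Poisson with mean $xe^{bt}/(2\phi_t)$, see \cite{CIR}. The invariant law $\pi$ is that of $\chi_a^2/|b|$. In particular, for $v>-1/(2\phi_t)$,
\begin{equation}\label{A1}
\dE^xe^{-vX_t}=(1+2v\phi_t)^{-p}\exp\Big(-\frac{vxe^{bt}}{1+2v\phi_t}\Big).
\end{equation}
Since $(t\wedge1)/C\le\phi_t\le t$, we obtain, for all $x,t,h>0$,
\begin{align}
\dP^x(X_t\le h)&\le e\,\dE^xe^{-X_t/h}\le C\big(h/(t\wedge1)\big)^p,\label{A2}\\
\dP(X_t\le h)&\le e\,\dE e^{-X_t/h}\le Ch^p.\label{A3}
\end{align}
For \eqref{A3} with $t\le1$, use that $w^{-p}\exp(-x_0e^b/w)$ is bounded in $w=h+2\phi_t$. The constants are locally bounded in $(a,b)$. Moreover, $\dP^x(X_t\le h)$ lies between $\dP(N=0)\dP(\phi_t\chi_a^2\le h)$ and $\dP(\phi_t\chi_a^2\le h)$. Hence
\begin{equation}\label{A4}
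h^{-p}\,\dP^x(X_t\le h)\to C_\pi\qquad\text{as }h\to0,\ t\to\infty,\ xe^{bt}\to0.
\end{equation}
Finally, \eqref{A1} gives, for $t_i\le t\le t_{i+1}$ and $0\le v\le1/4$,
\begin{equation}\label{A5}
\dE_i\exp(vX_t/\Delta)\le\exp\big(Cv(1+z_i)\big).
\end{equation}

\begin{lem}\label{incr}
For $|u|\le1/C$ and $x\ge0$,
$$\dE_ie^{\langle u,\zeta_i\rangle}\le e^{C|u|^2(1+z_i)},\qquad\dP_i\big(|\zeta_i|>x\sqrt{1+z_i}\big)\le Ce^{-x/C}.$$
The same bounds hold for $(X_t-\dE_iX_t)/\Delta$ when $t_i\le t\le t_{i+1}$.
\end{lem}

\begin{proof}
By \eqref{zeta}, $N=\langle u,\zeta_i\rangle$ is a stochastic integral with bracket at most $C|u|^2\Delta^{-2}\int_{t_i}^{t_{i+1}}X_t\,\dd t$. Cauchy-Schwarz gives $\dE_ie^N\le(\dE_ie^{2\langle N\rangle})^{1/2}$. Jensen's inequality in time and \eqref{A5} give the first bound. Taking $|u|$ of order $(1+z_i)^{-1/2}$ gives the second. The proof for $X_t$ is the same.
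\end{proof}

The next lemma rests on Khasminskii's argument \cite{Kh}. Fix $p'$ with $1<p'<\min(p,3/2)$.

\begin{lem}\label{khas}
Let $g$ be positive and nonincreasing, with $g(z)\le\min(1,z^{-3/2})$, and let $\bar g=\int g(x/\Delta)\,\pi(\dd x)$. With $C$ independent of $g$, we have $\bar g\le C\Delta^{p'}$ and
$$\dP\Big(\sum_{i<n}g(z_i)>C(n\bar g+x)\Big)\le2e^{-x},\qquad x\ge0.$$
\end{lem}

\begin{proof}
The first claim holds because $g(z)\le z^{-p'}$ and $p'<p$. From any starting point, $X_t$ stochastically dominates $\phi_t\chi_a^2$. For $t\ge1$, the density of the latter is at most $C$ times that of $\pi$. Hence $\sup_x\dE^xg(z_k)\le C(k^{-p'}+\bar g)$ for $k\ge1$.

With $N=\lceil1/\bar g\rceil$, it follows that $\sup_x\sum_{k<N}\dE^xg(z_k)\le C_0$, for some $C_0\ge1$ independent of $g$ and $\Delta$. Let $\xi=1/(4C_0)$. Expanding the product and applying the Markov property to each factor in turn, we get
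$$\dE^x\exp\Big(\xi\sum_{k<N}g(z_k)\Big)\le\dE^x\prod_{k<N}\big(1+2\xi g(z_k)\big)\le\sum_{j\ge0}2^{-j}=2.$$
The indices $i<n$ fill at most $1+n\bar g$ blocks of length $N$. Thus $\dE\exp(\xi\sum_{i<n}g(z_i))\le2^{1+n\bar g}$, and Markov's inequality concludes.
\end{proof}

\section*{Appendix B: Proof of the exponential convergence of $D/T$}
\setcounter{section}{2}\setcounter{equation}{0}\setcounter{lem}{0}
The quantity \eqref{D} satisfies $D\le2D_1+2D_2$, where
$$D_1=\int_0^T\frac{\Delta^2\,\dd t}{X_t(X_t+\Delta)^2},\qquad D_2=\sum_{i<n}\int_{t_i}^{t_{i+1}}X_t\Big(\frac1{X_t+\Delta}-\frac1{X_{t_i}+\Delta}\Big)^2\dd t.$$
We show that $\{D_1>\eta T\}$ and $\{D_2>\eta T\}$ are exponentially rare.

For $D_1$, let $k=(a-2)/4$, $\nu=\min(1,k)$, $f(x)=x^{-1}(1+x/\Delta)^{-\nu}$ and $\Phi(x)=\int_x^\infty f$. Then $D_1\le\int_0^Tf(X_t)\dd t$ and $2xf'\ge-(2+2\nu)f$. Separating $x\le k/|b|$ from $x>k/|b|$, we get
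$$2xf'+(a+bx)f\ge(2k+bx)f\ge kf-C\Delta^\nu.$$
As $\Phi\ge0$, It\^o's formula yields
$$k\int_0^Tf(X_t)\,\dd t\le\Phi(x_0)+C\Delta^\nu T-N_T,\qquad N_T=2\int_0^T\sqrt{X_t}f(X_t)\,\dd B_t.$$
Here $\Phi(x_0)\le C$ and $\langle N\rangle_T\le4\int_0^Tf(X_t)\dd t$. Since $\dE\exp(-\frac k4N_T-\frac{k^2}{32}\langle N\rangle_T)\le1$, we deduce that
$$\dE\exp\Big(\frac{k^2}8\int_0^Tf(X_t)\,\dd t\Big)\le Ce^{C\Delta^\nu T}=e^{o(T)}.$$
Markov's inequality settles the case of $D_1$.

For $D_2$ and $t_i\le t\le t_{i+1}$, write $z=z_i$, $Z=X_t/\Delta$, $w=|Z-z|/(1+z)$ and $F_t=w^2/(1+Z)$. The $i$th term of $D_2$ is at most $\Delta^{-1}\int_{t_i}^{t_{i+1}}F_t\,\dd t$. We have
$$F_t\le1+\frac Z{1+z},\qquad F_t\le\frac{w^2}{1+z}+w^3.$$
The first bound is checked separately for $Z\le z$ and $Z>z$. The second follows from $(1+Z)^{-1}-(1+z)^{-1}\le w$.

The first bound and \eqref{A5} give $\dE_ie^{F_t/4}\le C$. Since $|\dE_iZ-z|\le a+|b|\Delta z$, Lemma \ref{incr} gives $(\dE_iw^6)^{1/6}\le C((1+z)^{-1/2}+\Delta)$. By Cauchy-Schwarz and the second bound,
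$$\dE_ie^{F_t/8}\le1+\dE_i[F_te^{F_t/8}]\le1+C(\dE_iF_t^2)^{1/2}\le1+C\big((1+z)^{-3/2}+\Delta^2\big).$$
Jensen's inequality in time and successive conditioning now give
$$\dE\exp\Big(\frac{D_2}8-C\sum_{i<n}(1+z_i)^{-3/2}-CT\Delta\Big)\le1.$$
Apply Lemma \ref{khas} with $g(z)=(1+z)^{-3/2}$, for which $n\bar g=o(T)$. For each $\varepsilon>0$, the sum above exceeds $\varepsilon T$ only on an exponentially rare event. Choosing $\varepsilon$ small and using Markov's inequality settles the case of $D_2$.

\section*{Appendix C: Increments starting near zero}
\setcounter{section}{3}\setcounter{equation}{0}\setcounter{lem}{0}
\begin{lem}\label{law}
\textup{(i)} The law of $\zeta_i$ given $\cF_{t_i}$ depends only on $(z_i,\Delta)$, and tends to the law of $\zeta$ as both go to zero.

\textup{(ii)} For small $\Delta$, $z_i\le1$, $|x|\le1$ and $0<h\le1/2$, we have $\dP_i(|\zeta_i-x|<h)\ge h^2/C$.
\end{lem}

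\begin{proof}
Let $Z_t=X_{t_i+t\Delta}/\Delta$ and $\cI=\int_0^1Z_t\,\dd t$. By \eqref{hm}, the coordinates of $\zeta_i$ are
$$\zeta_i^{(1)}=Z_1-\dE_iZ_1,\qquad\zeta_i^{(2)}=\rho\zeta_i^{(1)}+(d-\rho b)\Delta(\cI-\dE_i\cI)+2G\sqrt{(1-\rho^2)\cI},$$
with $G$ standard normal and independent of $Z$. Moreover, $Z_t=e^{b\Delta t}\mathcal Z_{\varphi(t)}$, where $\varphi(t)=(1-e^{-b\Delta t})/(b\Delta)$ and $\mathcal Z$ is now a squared Bessel process of dimension $a$ started at $z_i$. The laws of squared Bessel processes and bridges are weakly continuous in their endpoints \cite[Chapter XI]{RY}. This proves (i).

For (ii), note that $\dE_iZ_1\in[2,a+1]$. The Poisson mixture of Appendix A shows that the density of $Z_1$ is at least $1/C$ on $[1/2,a+3]$. So $|\zeta_i^{(1)}-x_1|<h/2$ has probability at least $h/C$. Given such a value of $Z_1$, the process $\mathcal Z$ is a bridge whose length lies in $[1,2]$ and whose endpoints lie in a fixed compact set. By scaling and weak continuity, $\cI\in[1/C,C]$ with conditional probability at least $1/2$. On that event, the conditional Gaussian density of $\zeta_i^{(2)}$ is at least $1/C$ on $[-2,2]$, which gives the second factor $h/C$.
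\end{proof}

\end{document}
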